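# GLOBAL CONVERGENCE OF VALUE ITERATION WITHOUT IRREDUCIBILITY OR CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Koehler characterized the irreducible generalized Markov decision processes in which value iteration converges from every starting vector. We give a characterization for every continuous isotone piecewise affine operator on $R^m$ with a fixed point, which includes two-player models. Convergence is global if and only if every subsolution of the optimality equation lies below every supersolution. In that case $O(t^{2^{m-1}}+\log(1/\varepsilon))$ iterations reduce an error $t\ge1$ to $\varepsilon\le1$, with a constant depending on the operator. The exponent is best possible. For Koehler's model we remove irreducibility and, when convergence is global and some policy has spectral radius one, find the exact order of the iteration count.

## 1. INTRODUCTION

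Linear programs with essentially Leontief constraints lead to decision processes whose transition matrices are non-negative but may have spectral radius one or more. Value iteration solves such a program without inversion, provided that it converges. Koehler [8, Theorems 4.3 and 4.4], continuing [7], determined when it converges from every start, assuming irreducibility. His proof uses a positive vector that makes the operator non-expansive in a weighted norm. In general no such vector exists, and the error can grow far beyond its initial size before it decays.

We drop irreducibility and also allow a second, minimizing, player, so that the operator need be neither convex nor non-expansive. Our main result, Theorem 4.1, characterizes global convergence to a fixed point for all continuous isotone piecewise affine operators, and bounds the number of iterations sharply. It makes the property decidable for rational data, whereas without isotonicity it is undecidable [4]. Theorem 4.3 is a version for continuous isotone operators with iteration errors. Section 5 returns to Koehler's model, extends his equivalences to the reducible case, and determines the growth of the iteration count.

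Earlier sufficient conditions cover substochastic matrices, with one player [3] or two [10], non-negative matrices with costs and starting vectors of one sign [2], and globally stable policy operators [11]. Akian, Gaubert and Lemmens [1] give a sufficient condition for global convergence to periodic orbits of convex isotone maps.

The closest work without convexity is in small-gain theory, where one half of our criterion appears as the condition $T(s)\not\ge s$ for non-zero $s\ge0$. This condition characterizes global stability for certain classes of maps [5]. For general continuous isotone maps it gives only local attraction, and the global criteria in [14, 15] ask for a margin that grows without bound. We show that piecewise affine maps need no margin. To our knowledge this, and the iteration bounds, are new. Exponents of a similar form occur for vector addition systems [17].

## 2. PROBLEM STATEMENT

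Let $e$ be a vector of ones and $\|\cdot\|$ the maximum norm. Inequalities between vectors, strict ones included, hold in every component. Subscripts that are sets denote subvectors or submatrices. Consider

$$\mathscr L(v)_i=\min_{b\in\Gamma_i}\ \max_{a\in A_{ib}}\ (p_{iab}'v+c_{iab}),\qquad i=1,\dots,m,\tag{2.1}$$

where the action sets are finite and non-empty and $p_{iab}\ge0$. We call such an operator *polyhedral*. A continuous piecewise affine function with finitely many pieces is a lattice combination of its pieces [9]. So the polyhedral operators are exactly the continuous isotone piecewise affine maps of $R^m$. By distributivity, $v\mapsto-\mathscr L(-v)$ is polyhedral when $\mathscr L$ is.

Let $v^*$ be a fixed point of $\mathscr L$, and put

$$G=\{u:u\le\mathscr L(u)\},\qquad D=\{w:w\ge\mathscr L(w)\},\qquad C=\{v:\mathscr L^n(v)\to v^*\}.$$

Let $N(t,\varepsilon)$ be the least $n$ such that $\|\mathscr L^k(v)-v^*\|\le\varepsilon$ whenever $k\ge n$ and $\|v-v^*\|\le t$. In the proofs we translate so that $v^*=0$.

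The model of [8] has one player. Its policies form a finite product set $\Delta=\prod_iA_i$. Row $i$ of the matrix $P_\delta\ge0$, and the reward $c^\delta_i$, depend only on $\delta_i$.

**Assumption K**

$\mathscr L(v)=\max_{\delta\in\Delta}(P_\delta v+c^\delta)$, and some $\delta^*$ satisfies $\rho(P_{\delta^*})<1$ and $v^*=P_{\delta^*}v^*+c^{\delta^*}$.

This is the setting of [8, Section 2], without the irreducibility assumption added there in Section 4. We use it only in Section 5.

We shall need Hoffman's bound [6]. For each matrix $A$ there is a constant $\kappa$ such that, whenever $\{x:Ax\le b\}$ is non-empty, the distance of any $z$ from this set is at most $\kappa\|(Az-b)^+\|$.

## 3. GEOMETRIC PROPERTIES OF SUBSOLUTIONS AND INVARIANT BOXES

In this section $\mathscr L$ is continuous and isotone, with $\mathscr L(0)\ge0$. For $\eta>0$ let

$$G_\eta=\{u\ge0:u\le\mathscr L(u)+\eta e\}.$$

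The first part of the next lemma is an instance of Robinson's continuity property of polyhedral multifunctions [12].

**LEMMA 3.1:** *Let $\mathscr L$ be polyhedral, with $\mathscr L(0)=0$ and $u\le0$ for all $u\in G$. Then:*

1. *There is $\kappa>1$ such that $G_\eta\subseteq[0,\kappa\eta e]$ for all small $\eta$.*
2. *There are $w>0$ and $\theta\in(0,1)$ such that $\mathscr L^j(w)\le\theta^jw$ for all $j\ge0$.*

*Proof:* Choose one action $a$ for each pair $(i,b)$, and let $\Pi(\eta)$ be the set of $u\ge0$ satisfying all the inequalities $u_i\le p_{iab}'u+c_{iab}+\eta$. Then $G_\eta$ is the union of these finitely many polyhedra, and each $\Pi(0)$ is empty or $\{0\}$.

The set of $\eta$ with $\Pi(\eta)\ne\emptyset$ is a projection of a polyhedron, hence closed. So if $\Pi(0)$ is empty, so is $\Pi(\eta)$ for small $\eta$. If $\Pi(0)=\{0\}$, Hoffman's bound gives $\|u\|=O(\eta)$ on $\Pi(\eta)$. This proves part 1.

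Near $0$, only terms with $c_{iab}=0$ matter in (2.1). Thus for some $r>0$ we have $\mathscr L(sv)=s\mathscr L(v)$ when $\|v\|\le r$ and $0\le s\le1$. Take $\eta\le r/\kappa$ small enough for part 1. The iterates of $\mathscr L+\eta e$ from $0$ increase, so they lie in $G_\eta$. They converge to a vector $w$ with

$$w=\mathscr L(w)+\eta e,\qquad \eta e\le w\le\kappa\eta e.$$

Hence $\mathscr L(w)\le\theta w$ for $\theta=1-1/\kappa$. Homogeneity and isotonicity give part 2. □

We say that a property holds for *arbitrarily large* vectors if, for every $M$, it holds for some vector $\ge Me$.

**LEMMA 3.2:** *Let $S$ be finite and non-empty, and let $U:R^S\to R^S$ be continuous and isotone. At least one of the following holds:*

(a) *$x\le U(x)$ for arbitrarily large $x$.*

(b) *There is a non-empty $H\subseteq S$ such that, for arbitrarily large $z\in R^H$, the set $\{x:x_H\le z\}$ is mapped into itself by $U$.*

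*Proof:* Suppose (a) fails, and take any integer $M$ so large that no $x\ge Me$ satisfies $x\le U(x)$. For each integer $k>M$, the isotone map

$$x\mapsto\min\{ke,\max\{Me,U(x)\}\}$$

has a fixed point $x^k\in[Me,ke]$. It satisfies

$$x_i^k>M\ \Rightarrow\ U(x^k)_i\ge x_i^k,\qquad x_i^k<k\ \Rightarrow\ U(x^k)_i\le x_i^k.$$

By the first implication, some component of $x^k$ equals $M$. Pass to a subsequence converging in $[M,\infty]^S$. The set $H$ of components with a finite limit is then non-empty. Call that limit $z$, so that $z\ge Me$.

Fix any $\xi\in R^{S\setminus H}$. For large $k$ in the subsequence, the second implication gives

$$U(x^k_H,\xi)_H\le U(x^k)_H\le x^k_H.$$

Hence $U(z,\xi)_H\le z$. By isotonicity, $\{x:x_H\le z\}$ is invariant. Finally, one set $H$ occurs for infinitely many $M$. □

For $J\subseteq\{1,\dots,m\}$ and $y\in R^J$ with $y\ge0$, define

$$X(J,y)=\{v\in R^m:v_J\le y\},\qquad \Phi_J(y)=\lim_{s\to\infty}\mathscr L(y,se)_J.$$

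Here $se$ occupies the components outside $J$. Thus $\Phi_J(y)$ is the supremum, possibly infinite, of $\mathscr L(v)_J$ over $X(J,y)$.

Fix $\eta>0$. Call $X(J,y)$ a *barrier* if $\mathscr L$ maps it into itself, that is, if $\Phi_J(y)\le y$. Call a barrier *tight* if also $\Phi_J(y)\ge y-\eta e$. The whole space, with $J=\emptyset$, is a tight barrier.

The next two lemmas show that a barrier can be tightened, and that a tight barrier can be extended to more components.

**LEMMA 3.3:** *If $X(J,y)$ is a barrier, there is a tight barrier $X(J,\bar y)$, with $\bar y\le y$, which every orbit starting in $X(J,y)$ enters within $e'y/\eta$ steps.*

*Proof:* Put $y^0=y$ and $y^{k+1}=\Phi_J(y^k)$. These vectors decrease, and they are non-negative because $\mathscr L(0)\ge0$. Each $X(J,y^k)$ is therefore a barrier, and it is mapped into $X(J,y^{k+1})$. If it is not tight, then $e'y^{k+1}<e'y^k-\eta$. This can occur at most $e'y/\eta$ times. □

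**LEMMA 3.4:** *Suppose $G_{2\eta}$ is bounded, and let $X(J,y)$ be a tight barrier with $J\ne\{1,\dots,m\}$. There is a non-empty set $H$, disjoint from $J$, such that $X(J\cup H,(y,z))$ is a barrier for arbitrarily large $z\in R^H$.*

*Proof:* Let $S$ be the complement of $J$, and apply Lemma 3.2 to $U(x)=\mathscr L(y,x)_S$. By tightness, $\mathscr L(y,x)_J\ge y-2\eta e$ once all components of $x$ are large enough. Alternative (a) would thus give unboundedly large points $(y,x)$ in $G_{2\eta}$. So (b) holds.

Take $H$ and $z\ge0$ as in (b). If $v_J\le y$ and $v_H\le z$, then $\mathscr L(v)_J\le y$ and $\mathscr L(v)_H\le U(v_S)_H\le z$. □

For polyhedral operators we can control the size of the extension.

**PROPOSITION 3.5:** *Let $\mathscr L$ be polyhedral. There is $K\ge1$, depending only on $\mathscr L$, with the following property. Let $J,y,H$ be as in Lemma 3.4, and let $h\ge\max\{1,\|y\|\}$. Suppose an orbit $v^n=\mathscr L^n(v^0)$ satisfies*

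$$v^0\le he,\qquad v^n_J\le he\ \text{ for all }n,\qquad v^{\tau}\in X(J,y).$$

*Then there is a barrier $X(J\cup H,(y,z))$ with $\|z\|\le Kh(\tau+1)$ and $v^n_H\le z$ for all $n$.*

*Proof:* Let $W$ be the complement of $J\cup H$. Suppose $X(J\cup H,(y,z))$ is a barrier and $i\in H$. Then $\mathscr L(y,z,se)_i\le z_i$ for all $s$. One action $b(i)$ attains the minimum in (2.1) for arbitrarily large $s$. Consequently every vector $p_{ia\,b(i)}$ vanishes on $W$.

There are finitely many selections $b(\cdot)$, so one of them serves for arbitrarily large $z$. Fix it. Write $q_{ia}$ and $r_{ia}$ for the parts of $p_{ia\,b(i)}$ on $J$ and $H$, and $c_{ia}$ for the reward. The system

$$q_{ia}'y+r_{ia}'z+c_{ia}\le z_i\qquad(i\in H,\ a\in A_{i\,b(i)})\tag{3.1}$$

has arbitrarily large solutions $z$. Every non-negative solution defines a barrier.

The linear program that maximizes $M$ subject to (3.1) and $z\ge Me$ is unbounded. Hence there is $d\ge e$ with $r_{ia}'d\le d_i$ for all $i,a$. This condition does not involve $y$, so $d$ can be taken from a finite list depending only on $\mathscr L$.

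By Hoffman's bound, (3.1) has a solution $z^0\ge he$ with $\|z^0\|\le K_1h$. Here $K_1$ depends only on $\mathscr L$, since only finitely many coefficient matrices arise.

Let $K_2$ bound all the sums $p_{iab}'e$. Suppose $v_J\le he$ and $v_H\le z^0+sd$, with $s\ge0$. Since $y\ge0$, we have $v_J\le y+he$. Using the actions $b(i)$ we obtain

$$\mathscr L(v)_H\le z^0+sd+K_2he\le z^0+(s+K_2h)d.$$

By induction, $v^n_H\le z^0+nK_2hd$ for all $n$.

Put $z=z^0+\tau K_2hd$. It solves (3.1), so it defines a barrier, and its norm is as required. It bounds $v^n_H$ for $n\le\tau$. The barrier contains $v^\tau$, so $z$ also bounds $v^n_H$ for $n>\tau$. □

## 4. THE GENERAL CASE

**THEOREM 4.1:** *Let $\mathscr L$ be a polyhedral operator on $R^m$ with a fixed point $v^*$. The following are equivalent:*

(a) *$C=R^m$.*

(b) *$u\le w$ for all $u\in G$ and $w\in D$.*

(c) *There is a constant $K$ such that, for all $t\ge1$ and $0<\varepsilon\le1$,*

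$$N(t,\varepsilon)\le K\left(t^{2^{m-1}}+\log(1/\varepsilon)\right).$$

*For no $m$ can the exponent $2^{m-1}$ be lowered, even under Assumption K.*

*Proof:* (c) → (a) is immediate.

(a) → (b): For $u\in G$ and $w\in D$ we have $u\le\mathscr L^n(u)\to v^*$ and $w\ge\mathscr L^n(w)\to v^*$.

(b) → (c): Take $v^*=0$. Since $0\in D$, we have $u\le0$ on $G$. Let $w$ and $\theta$ be given by Lemma 3.1, and fix $\eta$ so small that $G_{2\eta}\subseteq[0,w]$. Put $v^n=\mathscr L^n(te)$.

We construct tight barriers $X(J_k,y^k)$, times $n_k$ and numbers $h_k\ge t$ such that

$$v^{n_k}\in X(J_k,y^k),\qquad y^k\le h_ke,\qquad v^n_{J_k}\le h_ke\ \text{ for all }n.$$

Begin with $J_0=\emptyset$, $n_0=0$ and $h_0=t$.

Suppose $J_k$ is not the set of all states. Lemma 3.4 and Proposition 3.5 give a barrier containing $v^{n_k}$ on a strictly larger set $J_{k+1}$. The vector defining it, and the whole orbit on $J_{k+1}$, are bounded by

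$$h_{k+1}=K'h_k(n_k+1),$$

where $K'$ is the constant of Proposition 3.5. By Lemma 3.3, the orbit enters a tight barrier on $J_{k+1}$, with no larger defining vector, at a time

$$n_{k+1}\le n_k+mh_{k+1}/\eta.$$

This completes the step.

We have $h_1,n_1=O(t)$, and inductively $h_k,n_k=O(t^{2^{k-1}})$. The constants depend only on $\mathscr L$.

For some $k\le m$ the set $J_k$ contains all states. Tightness then says that $y^k\in G_\eta$, so $v^{n_k}\le y^k\le w$. Therefore

$$v^{n_k+j}\le\theta^jw\qquad(j\ge0).$$

Since $0\in G$, we also have $D\subseteq\{v\ge0\}$. So the same argument applies to $v\mapsto-\mathscr L(-v)$, and it bounds $\mathscr L^n(-te)$ from below in the same way. If $\|v\|\le t$, then $\mathscr L^n(-te)\le\mathscr L^n(v)\le\mathscr L^n(te)$. This gives (c).

Sharpness is shown by example (5.2) below. □

**COROLLARY 4.2:** *Given rational data in (2.1) and a rational fixed point $v^*$, the question whether $C=R^m$ is decidable, and belongs to coNP.*

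*Proof:* By Theorem 4.1, $C\ne R^m$ exactly when some $u\in G$ has a component $u_i>v_i^*$, or some $w\in D$ has a component $w_i<v_i^*$. In the first case guess an action $a$ for each pair of a state and a minimizing action. In the second guess an action $b$ for each state. In either case what remains is a linear program. □

Theorem 4.1 fails for general continuous isotone operators, a phenomenon known from [14, 15]. For example,

$$\mathscr L(x,y)=\big((x^+)^2y^+,\ y/2\big)$$

satisfies (b), but the orbit of $(2,1)$ is $(2^{n+1},2^{-n})$. For such operators the following version holds.

**THEOREM 4.3:** *Let $\mathscr L:R^m\to R^m$ be continuous and isotone, with a fixed point $v^*$. The following are equivalent:*

(a) *For each $\varepsilon>0$ there is $\eta>0$ such that every sequence with $\|v^{n+1}-\mathscr L(v^n)\|\le\eta$ for all $n$ satisfies $\limsup_n\|v^n-v^*\|\le\varepsilon$.*

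(b) *For each $\varepsilon>0$ there is $\eta>0$ such that $u\le\mathscr L(u)+\eta e$ implies $u\le v^*+\varepsilon e$, and $w\ge\mathscr L(w)-\eta e$ implies $w\ge v^*-\varepsilon e$.*

*If $\mathscr L$ is polyhedral, both are equivalent to $C=R^m$.*

*Proof:* Take $v^*=0$. By symmetry it suffices to treat upper bounds.

(a) → (b): If $u\le\mathscr L(u)+\eta e$, the iterates of $\mathscr L+\eta e$ from $u$ increase, and they form a sequence admitted in (a). Hence $u\le\varepsilon e$.

(b) → (a): Choose $\eta$ so that (b) holds with $3\eta$. Put $T=\mathscr L+\eta e$, so that $v^n\le T^n(v^0)$. The set $G_{2\eta}$ of the operator $T$ lies in $[0,\varepsilon e]$.

Starting from $J=\emptyset$, apply Lemmas 3.4 and 3.3 to $T$ in turn, each time choosing $z$ above the current iterate. After at most $m$ rounds the orbit of $T$ is in a tight barrier on all states. From then on it is at most $\varepsilon e$.

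Finally, (a) implies $C=R^m$. Conversely, let $\mathscr L$ be polyhedral with $C=R^m$. If $u\le\mathscr L(u)+\eta e$, then $u^+\in G_\eta$. So Lemma 3.1 gives (b). □

## 5. THE REDUCIBLE CASE WITH ONE PLAYER

In this section Assumption K holds. Translating to $v^*=0$ changes $c^\delta$ by an element of range$(I-P_\delta)$. It makes $c^\delta\le0$ for all $\delta$, and $c^{\delta^*}=0$. Then

$$\mathscr L^n(v)\ge P_{\delta^*}^nv\to0,\tag{5.1}$$

so every element of $D$ is non-negative.

Draw an arc from $i$ to $j$ if $(P_\delta)_{ij}>0$ for some $\delta$. The strong components of this graph are the *blocks* of the process. Let $\nu$ be the largest size of a Jordan block with eigenvalue $1$ among all the $P_\delta$, with $\nu=0$ if there is none.

The following decomposition is a form of one due to Zijm [16]. We include a proof.

**LEMMA 5.1:** *Suppose $\rho(P_\delta)\le1$ for all $\delta$. There are levels $\ell_i\in\{0,\dots,\nu\}$, a vector $d>0$ and $\mu\in(0,1)$ such that, for all $\delta$ and $i$:*

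1. *$(P_\delta)_{ij}=0$ if $\ell_j>\ell_i$.*
2. *$\sum_{j:\ell_j=\ell_i}(P_\delta)_{ij}d_j$ is at most $d_i$, and is at most $\mu d_i$ if $\ell_i=0$.*

*Proof:* For $0<\alpha<1$, choose $\gamma\in\Delta$ to maximize $e'x$, where $x=(I-\alpha P_\gamma)^{-1}e\ge e$. Then

$$x\ge e+\alpha P_\delta x\qquad\text{for all }\delta.$$

Indeed, otherwise changing one action of $\gamma$ would increase $e'x$, because all the inverses are at least $I$.

One $\gamma$ serves along a sequence $\alpha\uparrow1$. For this $\gamma$, the component $x_i$ is a rational function of $\alpha$ with a pole of order at most $\nu$ at $1$. Thus $x_i\sim d_i(1-\alpha)^{-\ell_i}$, with $d_i>0$ and $0\le\ell_i\le\nu$.

Multiply row $i$ of the displayed inequality by $(1-\alpha)^{\ell_i}$ and pass to the limit along the sequence. This gives both assertions. When $\ell_i=0$, the sum is at most $d_i-1$. □

**THEOREM 5.2:** *Under Assumption K the following are equivalent:*

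(a) *$C=R^m$.*

(b) *Every $P_\delta$ has spectral radius at most one, and $c^\delta\notin\operatorname{range}(I-P_\delta)$ for those with spectral radius one.*

(c) *Some $w$ satisfies $\mathscr L(w)<w$, and each block $S$ has a vector $d>0$ with $(P_\delta)_{SS}\,d\le d$ for all $\delta$.*

*For rational data, (c) can be tested in polynomial time by linear programming.*

*Proof:* (a) → (b): By Theorem 4.1, $u\le0$ on $G$. Let $d\ge0$ be an eigenvector of $P_\delta$ for $\rho(P_\delta)$. If $\rho(P_\delta)>1$, then for large $s$

$$\mathscr L(sd)\ge\max\{0,\ s\rho(P_\delta)d+c^\delta\}\ge sd.$$

If $\rho(P_\delta)=1$ and $c^\delta=(I-P_\delta)u$, then $u+sd\in G$ for all $s$. Both cases contradict $u\le0$ on $G$.

(b) → (a): By Theorem 4.1 and (5.1), it suffices to show that $u\le0$ on $G$. Suppose $u\le P_\delta u+c^\delta$ and that $S=\{i:u_i>0\}$ is non-empty. Let $H$ be a strong component of the graph of $(P_\delta)_{SS}$ with no arc to the rest of $S$. Then

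$$u_H\le(P_\delta)_{HH}u_H+c^\delta_H.$$

Let $\pi>0$ be a left Perron vector of $(P_\delta)_{HH}$, with eigenvalue $\lambda\le1$. We get $(1-\lambda)\pi'u_H\le\pi'c^\delta_H\le0$. Hence $\lambda=1$ and $c^\delta_H=0$. The policy using $\delta$ on $H$ and $\delta^*$ elsewhere has zero reward vector and spectral radius at least one, contrary to (b).

(a) and (b) → (c): Lemma 3.1 supplies $w$. In Lemma 5.1 no arc raises the level, so each block lies in one level. Restrict $d$ to the block.

(c) → (b): Each $P_\delta$ is block triangular, and its diagonal blocks have spectral radius at most one. If $\rho(P_\delta)=1$, take a non-zero $\pi\ge0$ with $\pi'P_\delta=\pi'$. From $c^\delta<(I-P_\delta)w$ we get $\pi'c^\delta<0$, whereas $\pi$ annihilates range$(I-P_\delta)$.

Finally, (c) consists of at most $m+1$ linear systems, each with at most one inequality per action besides the positivity constraints. □

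The first part of (c) says that $D$ has non-empty interior and that each zero column of the linear program has negative reward. With a single block, the second part says that $D$ is unbounded from above. These are the conditions of [8, Theorem 4.4].

With several blocks, no condition on $D$ alone can suffice. Let $\mathscr L(v)_2=\max\{0,v_1+v_2-1\}$, and let $\mathscr L(v)_1$ be either $\max\{0,v_1-1\}$ or $\max\{0,2v_1-10\}$. Both processes have $D=[0,1]\times[0,\infty)$, but only the first has $C=R^2$.

**THEOREM 5.3:** *Suppose Assumption K holds and $C=R^m$. Fix $\varepsilon>0$. As $t\to\infty$,*

$$N(t,\varepsilon)=\Theta\big(t^{2^{\nu-1}}\big)\quad\text{if }\nu\ge1,\qquad N(t,\varepsilon)=O(\log t)\quad\text{if }\nu=0.$$

*Proof:* Put $v^n=\mathscr L^n(te)\ge0$. By (5.1), errors from below fall under $\varepsilon$ within $O(\log t)$ steps. It remains to study $v^n$.

*Upper bound.* Take $w$ from Lemma 3.1, and take $\ell,d,\mu$ from Lemma 5.1. Choose $\eta>0$ with $\mathscr L(w)\le w-\eta d$. Let $s_r^n$ be the least $s\ge0$ such that $v_i^n\le w_i+sd_i$ for all states $i$ of level $r$.

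Since $\mathscr L(w+x)\le\mathscr L(w)+\max_\delta P_\delta x$, there is a constant $K$ with

$$s_0^{n+1}\le(\mu s_0^n-\eta)^+,\qquad s_r^{n+1}\le\Big(s_r^n+K\sum_{q<r}s_q^n-\eta\Big)^+\quad(r\ge1).$$

All initial values are $O(t)$. The sequence $s_0^n$ vanishes from a time $O(\log t)$ onward, and its sum is $O(t)$.

Let $r\ge1$. Suppose the sequences of the levels below $r$ have sums $O(t^{2^{r-1}})$ and vanish from a time $O(t^{2^{r-1}})$ onward. Then $s_r^n=O(t^{2^{r-1}})$ for all $n$. Once the lower levels have vanished, $s_r^n$ falls by at least $\eta$ per step until it is zero. So it too vanishes from a time $O(t^{2^{r-1}})$ onward, and its sum is $O(t^{2^r})$.

By induction, $v^n\le w$ within the stated number of steps. By Lemma 3.1, a number of further steps independent of $t$ brings it below $\varepsilon e$.

*Lower bound.* Let $\nu\ge1$, and let $P=P_\delta$ attain $\nu$. For a non-negative matrix of spectral radius one, Rothblum's theorem [13] says that the index of the eigenvalue $1$ is the greatest length of a chain of distinct strong components of spectral radius one, each accessible from the next. Let $H_1,\dots,H_\nu$ be such a chain for $P$.

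Let $\pi_r$ be the left Perron vector of $P_{H_rH_r}$, extended by zeros, with $\pi_r'e=1$. Then $\pi_r'P\ge\pi_r'$, so $\pi_r'P^k$ is non-decreasing in $k$. In particular, $\pi_r'P^m$ is positive on every state accessible from $H_r$. Putting $\pi_0=0$, we obtain $\alpha>0$ such that

$$\pi_r'P^m\ge\pi_r'+\alpha\pi_{r-1}'\qquad(1\le r\le\nu).$$

Set $\sigma_r^k=\pi_r'v^{km}\ge0$. Using $\delta$ for $m$ steps gives, with $\beta>0$ independent of $t$,

$$\sigma_r^{k+1}\ge\sigma_r^k+\alpha\sigma_{r-1}^k-\beta.$$

Suppose $\sigma_r^k\ge h\ge4\beta/\alpha$ for some $k$. Then $\sigma_r^{k+j}\ge h/2$ for $0\le j\le h/(2\beta)$. If $r<\nu$, the sequence $\sigma_{r+1}$ gains at least $\alpha h/4$ at each of these steps, so it reaches $\alpha h^2/(8\beta)$.

Since $\sigma_1^0=t$, the sequence $\sigma_\nu$ reaches a value $h$ of order at least $t^{2^{\nu-1}}$. For large $t$ it then stays at or above $h/2>\varepsilon$ for $\lfloor h/(2\beta)\rfloor$ further steps. As $\|v^{km}\|\ge\sigma_\nu^k$, the bound follows. □

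With a single block, the vector $d$ of Theorem 5.2 bounds all powers of each $P_\delta$. So $\nu\le1$, and the count is at most linear in $t$. At the other extreme, let

$$\mathscr L(v)_1=\max\{0,v_1-1\},\qquad \mathscr L(v)_i=\max\{0,v_i+v_{i-1}-1\}\quad(2\le i\le m).\tag{5.2}$$

Assumption K holds with $v^*=0$ and $P_{\delta^*}=0$. The blocks are single states, all diagonal entries are $0$ or $1$, and $\mathscr L(e/3)=0<e/3$. Hence $C=R^m$ by Theorem 5.2.

The policy that always takes the second action has a single Jordan block of size $m$, so $\nu=m$. By Theorem 5.3, $N(t,1)=\Theta(t^{2^{m-1}})$. This proves the last assertion of Theorem 4.1.
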